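\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pb}{\mathbb{P}^\flat}
\newcommand{\n}{\mathfrak{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\rej}{\Prob\{\mathrm{reject}\}}

\title{Size of the bootstrap test for a covariance break\\ without distributional assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avanesov's multiscale test for a break in a $p\times p$ covariance matrix is calibrated by resampling residuals with random signs. We ask how often it can raise a false alarm if nothing is assumed about the law of the $N$ observations. The answer depends on the signs. Without them the size is asymptotically at most $\log\frac1{1-\alpha}$, which is $0.0513$ at nominal level $\alpha=0.05$, and this value is attained. No moments are needed and the windows may be arbitrarily short and numerous. The dimension is unrestricted if the widest window $n_+$ is $o(\sqrt N)$, and the order $\sqrt N$ is sharp. For wider windows $n_+\log(pN)=o(N)$ suffices. With the signs the size can tend to one. The main tool is a comparison of sampling with and without replacement on unions of half-spaces.
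\end{abstract}

\section{Introduction}

Sliding-window tests for structural breaks take a maximum over many locations, scales and coordinates, and their critical values are often found by bootstrap. Avanesov \cite{A}, following \cite{AB}, proposed such a test for covariance matrices. Its justification assumes sub-Gaussian data and $|\n|\log^8(pN)\ll n_-$, where $\n$ is the set of window sizes and $n_-$ is the smallest of them. In the simulations of \cite{A}, however, $\log(pN)\approx 11$ and the windows are as short as $7$. Still, the error rate never exceeds $0.02$ at nominal level $0.05$. This raises the question we study: \emph{does the control of false alarms need any assumption on the distribution, the dimension or the shortest window?}

The usual route to bootstrap validity for maxima is distributional approximation \cite{CCK,DZ,CCKK22}, and it has recently been pushed to its limit. For $n$ bounded summands with arbitrary covariance, Gaussian approximation holds when $\log^3p\ll n$, and this is sharp \cite{CCKK26}. See \cite{LM} for the bootstrap, and \cite{CC} for relative errors and self-normalized sums. All these results need more than two moments and a number of summands much larger than $\log p$. One-sided guarantees are available for inflated quantiles under moment and growth conditions \cite{Deng}, and for Gaussian or symmetric data \cite{ABR}. Without assumptions one might expect nothing, since the bootstrap is inconsistent both for sample maxima \cite{BF} and for heavy-tailed means \cite{Ath}.

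Calibration by permutation, on the other hand, controls the level for any exchangeable data \cite{AH,ACTW}. We show that the bootstrap inherits almost all of this guarantee, even when it does not approximate the law of the statistic. One detail of \cite{A} has to be changed. There each resampled residual receives a random sign, a device meant to reduce the atoms of the bootstrap law. We call this the \emph{signed} scheme, and the same scheme without signs \emph{plain}. Our findings are as follows.
\begin{itemize}
\item The plain scheme has size at most $\log\frac1{1-\alpha}+o(1)$ for every distribution, provided that $n_+\min\{n_+,\log(pN)\}=o(N)$.
\item The constant is optimal, and the dimension-free range ends at $n_+\asymp\sqrt N$.
\item The signed scheme has no such property, even for $p=1$. In high dimension its size with window $n$ can be as large as $1-(1-\alpha)^{\sqrt{\pi n}}$.
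\item With clipped entries, the plain scheme attains the sensitivity claimed in \cite{A} under fourth moments only.
\end{itemize}

The setup is the following. We observe $X_1,\dots,X_N\in\R^p$, $N\ge3$, and test
\[
\mathbb H_0:=\{X_1,\dots,X_N\text{ are exchangeable}\}
\]
against a break in the covariance matrix. This null contains all i.i.d.\ samples. In asymptotic statements $N\to\infty$ and $\alpha\in(0,1)$ is fixed, while $p$, $\n$ and the law of the data may depend on $N$. The letters $c,C$ denote positive absolute constants, and $[N]:=\{1,\dots,N\}$.

Section \ref{sec:approach} describes the test and Section \ref{sec:valid} states the validity result. Section \ref{sec:opt} shows that its constant, its range and the absence of signs are essential. Section \ref{sec:sens} treats sensitivity. The proofs follow the references.

\section{Considered approach}\label{sec:approach}

\subsection{Test statistics}

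Let $Z_i:=S^{-1}\overline{X_iX_i^T}\in\R^{p^2}$, where the bar stacks the columns of a matrix. The positive diagonal matrix $S$ is either deterministic or a symmetric function of the sample, such as the matrix of empirical standard deviations. Let $\n$ be a set of window sizes with maximum $n_+\le N/2$. For $n\in\n$ and a central point $t\in\{n+1,\dots,N-n+1\}$ put
\[
B_n(t):=\Big\|\sum_{i=t-n}^{t-1}Z_i-\sum_{i=t}^{t+n-1}Z_i\Big\|_\infty,\qquad B_n:=\max_tB_n(t).
\]
We omit the factor $(2n)^{-1/2}$ used in \cite{A}, as it does not affect the decision. The $2n$ positions $t-n,\dots,t+n-1$ form a \emph{span}, which has a left and a right half.

\subsection{Decision rule and two calibration schemes}

We calibrate on the whole sample, which is the default choice in \cite{A}. Let $I_1,\dots,I_N$ be uniform on $[N]$ and let $\varepsilon_1,\dots,\varepsilon_N$ be uniform signs, all independent of each other and of the data. The bootstrap sample is
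\[
Z_i^\flat:=Z_{I_i}\quad\text{(plain)},\qquad\qquad
Z_i^\flat:=\varepsilon_i\Big(Z_{I_i}-\frac1N\sum_{j=1}^NZ_j\Big)\quad\text{(signed)}.
\]
In the plain scheme centering would cancel between the two halves. Let $B_n^\flat(t)$ and $B_n^\flat$ be the statistics computed from the bootstrap sample, and let $\Pb$ denote probability given the data. For $x\in(0,1)$ put
\[
z_n(x):=\inf\{z:\Pb\{B_n^\flat>z\}\le x\}.
\]
As $x$ grows, $(z_n(x))_{n\in\n}$ runs through a finite decreasing chain of vectors. The thresholds $(x_n)_{n\in\n}$ are the last vector in the chain for which $\Pb\{\exists n:B_n^\flat>z_n(x)\}\le\alpha$. This is the multiplicity correction of \cite{A}, with the supremum defining the corrected level approached from the left so that the constraint holds. The test rejects if $B_n>x_n$ for some $n\in\n$.

One step along the chain lowers each coordinate by at most one atom. Hence
\begin{equation}\label{eq:thr}
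\Pb\{\exists n:B_n^\flat>x_n\}\le\alpha<\Pb\{\exists n:B_n^\flat\ge x_n\}.
\end{equation}
Also $x_n\le z_n(\alpha/N)$ by the union bound.

\section{Bootstrap validity result}\label{sec:valid}

Throughout the paper we write
\[
\bar\alpha:=\log\frac1{1-\alpha}=\alpha+\frac{\alpha^2}2+\dots
\]

\begin{theorem}\label{thm:main}
Let $\mathbb H_0$ hold and let the plain scheme be used. If
\begin{equation}\label{eq:cond}
\frac{n_+\min\{n_+,\log(pN)\}}{N}=o(1),
\end{equation}
then $\rej\le\bar\alpha+o(1)$, uniformly over the law of the data.
\end{theorem}

Appendix \ref{app:valid} proves a finite-sample version with a relative error bound.

\begin{remark}
Condition \eqref{eq:cond} restricts the windows from above, whereas approximation results restrict them from below. Neither $n_-$ nor $|\n|$ appears in it. In return the conclusion is one-sided, and the test may be conservative.
\end{remark}

\paragraph{Proof discussion}
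Given the unordered sample, the data are a draw without replacement and the bootstrap is a draw with replacement. These laws are nearly singular, so we compare them only on blocks of length $L$, where $n_+\ll L\ll N$. A union bound over blocks shows that the real alarm probability is at most the expected number of blocks with an alarm. In the bootstrap the blocks are independent, and this expected number cannot be much above $\bar\alpha$.

For $L\ll\sqrt N$ the comparison on a block is the birthday bound \cite{Fr}, familiar from the $m$ out of $n$ bootstrap \cite{BGZ}. For longer blocks the two laws are again nearly singular. Hoeffding's convex ordering \cite{H} does not help, as it concerns sums with equal weights and does not order tail probabilities. Lemma \ref{lem:comp} fills this gap. It says that a union of $D$ half-spaces with position-dependent coefficients keeps almost all of its probability under replacement as long as $L\log D\ll N$. The proof adapts Kane's argument for the noise sensitivity of polytopes \cite{K} to random permutations. Kane's technique was used for anti-concentration on the Boolean cube in \cite{OST}.

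\paragraph{Online setting}
In \cite{A} one may also calibrate on a fixed subset of $s$ observations. For the law used in Theorem \ref{thm:const} below, the test then rejects, with probability tending to one, whenever the largest $|X_i|$ lies outside the subset. Its size is thus at least $1-s/N-o(1)$. No guarantee like Theorem \ref{thm:main} is possible with a short training sample.

\section{Optimality results}\label{sec:opt}

First, $\bar\alpha$ cannot be replaced by anything smaller.

\begin{theorem}\label{thm:const}
Let $\alpha\le1/2$ and $n_+=o(\sqrt N)$, and let $p$, $S$ and $\n$ be otherwise arbitrary. For the plain scheme, the supremum of $\rej$ over all i.i.d.\ samples converges to $\bar\alpha$.
\end{theorem}

Second, beyond $\sqrt N$ some restriction on the dimension is necessary, even for light tails.

\begin{theorem}\label{thm:range}
Let $S$ be the identity, $\n=\{n\}$, $\sqrt N\ll n\ll N$ and $p\ge5^n$. There are i.i.d.\ centered vectors $X_i$, sub-Gaussian with an absolute constant, for which the plain scheme has $\rej\to1$.
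\end{theorem}

Third, the signs destroy the guarantee. Put $b_n:=\binom{2n}{n}4^{-n}\le(\pi n)^{-1/2}$.

\begin{theorem}\label{thm:signed}
Let $\n=\{n\}$, where $n=o(\sqrt N)$ is fixed or growing, and let the signed scheme be used.
\begin{enumerate}
\item[(i)] For $p=1$ and any $S$ there are i.i.d.\ centered $X_i$ such that
\[
\rej=1-(1-\alpha)^{\frac{4n-2}{3n-2}}+o(1).
\]
\item[(ii)] For $S$ the identity and some $p\le N^{6n}+1$ there are i.i.d.\ centered $X_i\in[-1,1]^p$ such that
\[
\rej\ge1-(1-\alpha)^{1/b_n}-o(1).
\]
In particular, $\rej\to1$ if $n\to\infty$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix \ref{app:opt}.

\paragraph{Discussion of optimality results}
At $\alpha=0.05$ the limit in (i) exceeds $0.066$ for every $n$. The bound in (ii) exceeds $0.21$ for $n=7$ and $0.5$ for $n=60$, the extreme window sizes simulated in \cite{A}. These are worst-case laws, which lie outside the assumptions of \cite{A}.

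The two parts have different causes. In (i) the signs change how alarms cluster in time. In (ii) the sup norm detects that a real span has exactly $n$ plus and $n$ minus signs, which a signed bootstrap span has only with probability $b_n$.

We do not determine the exact worst-case size of the signed scheme for fixed $n$. For the plain scheme with $n_+\gtrsim\sqrt N$, we leave open the dimensions between those covered by Theorems \ref{thm:main} and \ref{thm:range}.

\section{Sensitivity result}\label{sec:sens}

Theorem \ref{thm:main} remains true if the entries of $Z_i$ are clipped, as in robust covariance estimation \cite{Ke}; see Theorem \ref{thm:fin}. Clipping removes the need for light tails under the alternative as well.

Let the $X_i$ be independent and centered. Suppose they have one law for $i\le\tau$ and another for $i>\tau$, with covariance matrices $\Sigma_1$ and $\Sigma_2$. Put $\Delta:=\max_{j,k}|(\Sigma_1-\Sigma_2)_{jk}|$.

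\begin{theorem}\label{thm:sens}
Suppose $\E X_{ij}^4\le\kappa$ for a fixed $\kappa$, and $n_+\le\tau\le N-n_+$. Let $S$ be the identity, clip the entries of $Z_i$ to $[-b,b]$ with $b:=\sqrt{n_+/\log(pN)}$, and use the plain scheme. If
\[
\frac{\log(pN)}{n_+\Delta^2}=o(1),
\]
then $\rej\to1$.
\end{theorem}

The proof is in Appendix \ref{app:sens}.

\paragraph{Discussion of sensitivity result}
The condition on $\Delta$ is the one in \cite[Theorem 2]{A}. That result also assumes sub-Gaussian data, a lower bound on $n_-$ and a calibration set free of the break. None of these is needed here.

\appendix

\section{Proof of the bootstrap validity result}\label{app:valid}

Theorem \ref{thm:main} is a consequence of the following bound.

\begin{theorem}\label{thm:fin}
Let $\mathbb H_0$ hold and let $Z_i=\Phi(X_i)$, where the map $\Phi:\R^p\to\R^{p^2}$ may depend symmetrically on the sample. Use the plain scheme. If
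\[
\gamma:=\frac{n_+\min\{n_+,\log(pN/\alpha)\}}{N}\le c,
\]
then $\rej\le(1+C\gamma^{1/3})\,\bar\alpha$.
\end{theorem}

\paragraph{Proof sketch}
There are four steps.
\begin{enumerate}
\item Freeze the data and the thresholds, and permute the data at random.
\item Bound the bootstrap probability of an alarm in one block.
\item Transfer this bound to the permuted data by Lemma \ref{lem:comp}.
\item Sum over slightly overlapping blocks.
\end{enumerate}

\begin{proof}
\emph{Step 1.} Say that a span of size $2n$ raises an \emph{alarm} in a sequence of vectors if its statistic exceeds $x_n$. Let $J$ be an independent uniform permutation of $[N]$. The sample $(X_{J_i})$ has the same law as $(X_i)$, and it produces the same $\Phi$ and the same thresholds. Therefore
\begin{equation}\label{eq:perm}
\rej=\E\,\Prob\{(Z_{J_1},\dots,Z_{J_N})\text{ has an alarm}\mid X_1,\dots,X_N\}.
\end{equation}
We bound the conditional probability for every fixed sample.

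\emph{Step 2.} Put $m:=2n_+$ and $L:=\lceil m\gamma^{-1/3}\rceil\le4n_+\gamma^{-1/3}$. Since $n_+/N\le\gamma$,
\begin{equation}\label{eq:L}
m/L\le\gamma^{1/3},\qquad L/N\le4\gamma^{2/3}\le1/2 .
\end{equation}
Let $A\subset[N]^L$ be the set of $(j_1,\dots,j_L)$ for which $(Z_{j_1},\dots,Z_{j_L})$ has an alarm. Let $\nu$ and $\mu$ be the laws of $L$ uniform draws from $[N]$ with and without replacement, respectively. The bootstrap sample contains $\lfloor N/L\rfloor$ independent blocks with law $\nu$. So \eqref{eq:thr} gives $1-\alpha\le(1-\nu(A))^{\lfloor N/L\rfloor}$, and hence
\[
\nu(A)\le\frac{\bar\alpha}{\lfloor N/L\rfloor}\le\frac{\bar\alpha L}{N-L}.
\]

\emph{Step 3.} We claim that
\begin{equation}\label{eq:block}
\mu(A)\le(1+C\gamma^{1/3})\,\bar\alpha L/N.
\end{equation}
This is clear if $\mu(A)<\alpha/N$, so assume otherwise. The set $A$ has the form \eqref{eq:A} with $D\le2p^2N^2$, there being one inequality for each span, entry and sign. Thus $\log(eD/\mu(A))\le5\log(pN/\alpha)$. According to which term attains the minimum in $\gamma$, we have
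\[
\frac{L^2}{2N}\le8\gamma^{1/3}\qquad\text{or}\qquad\frac LN\log\frac{eD}{\mu(A)}\le20\gamma^{2/3}.
\]
In either case Lemma \ref{lem:comp} gives $\nu(A)\ge(1-C\gamma^{1/3})\mu(A)$. For small $c$, this and Step 2 yield \eqref{eq:block}.

\emph{Step 4.} Take blocks of $L$ consecutive positions starting at $1,\,1+(L-m),\,1+2(L-m),\dots$, and shift back those that pass $N$. Every span lies inside one of them, and at most $(N+L)/(L-m)$ blocks are needed. On each block $J$ has law $\mu$. So the conditional probability in \eqref{eq:perm} is at most $\mu(A)(N+L)/(L-m)$. Now apply \eqref{eq:L} and \eqref{eq:block}.
\end{proof}

\section{Proofs of the optimality results}\label{app:opt}

Call a set of positions \emph{separated} if their distances from each other and from $1$ and $N$ exceed $4n_+$. Suppose each position is selected independently with probability $O(h/N)$, where $h\ge1$. By the union bound the selected set is separated with probability $1-O(h^2n_+/N)$.

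In the constructions below a few observations are \emph{marked}. A position in the real or bootstrap sample is marked if it holds a marked observation. A span is marked if it contains a marked position.

\begin{proof}[Proof of Theorem \ref{thm:const}]
The upper bound is Theorem \ref{thm:main}. For the lower bound let all coordinates of $X_i$ equal $\xi_ie^{1/(2U_i)}$, with $U_i$ uniform on $(0,1)$ and $\xi_i$ an independent sign. Up to a factor common to all statistics, we may take $Z_i=e^{1/U_i}\in\R$. (Truncation at a level exceeded with probability $o(1/N)$ gives a bounded centered law with the same limit.)

The gap between the two largest values of $1/U_i$, divided by $N$, converges in law to a positive random variable. So with probability tending to one, $M:=\max_iZ_i$ exceeds $4N$ times every other $Z_i$. Almost surely the $Z_i$ are also linearly independent over $\mathbb Q$. Fix such a sample and mark its maximum. All error terms below are uniform over such samples.

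An unmarked span has statistic at most $M/4$. A span with exactly one marked position has statistic at least $3M/4$. The number $K$ of marked bootstrap positions is $\mathrm{Bin}(N,1/N)$, and they are separated with probability $1-o(1)$. Hence
\[
\Pb\{\forall n:B_n^\flat\ge3M/4\}\ge1-e^{-1}-o(1)>\alpha .
\]
By \eqref{eq:thr} every $x_n$ is at least $3M/4$, so only marked spans raise alarms.

Put the maximum at an interior position. Fill the $2n_+-1$ positions on each side of it by drawing with replacement from the other observations, and let $r$ be the probability of an alarm. Given separated marked positions, their neighborhoods are independent. Therefore
\[
\Pb\{\text{alarm}\}=1-\E(1-r)^K+o(1)=1-e^{-r}+o(1).
\]
The permuted sample has one marked position, whose neighbors are drawn without replacement. By the birthday bound its alarm probability is $r+O(n_+^2/N)$. In view of \eqref{eq:perm}, it remains to show that $\Pb\{\text{alarm}\}=\alpha+o(1)$, since then $r=\bar\alpha+o(1)$.

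For a bootstrap span, consider the integer vector of multiplicities in the left half minus those in the right half. By linear independence, the equality $B_n^\flat(t)=x_n>0$ determines this vector up to sign, and it is nonzero. For $n=1$ a given nonzero vector has probability at most $N^{-2}$. For $n\ge2$ it has probability at most $n!/N^n$, as one sees by conditioning on the right half. Since $\sum_{2\le n\le N/2}n!/N^n\le4/N^2$, we get $\sum_n\Pb\{B_n^\flat=x_n\}\le10/N$. Together with \eqref{eq:thr} this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
Put $k:=\lfloor n/2\rfloor$ and $\delta:=n/N+e^{-k(k-1)/(2N)}$, so that $\delta\to0$. Choose $h\to\infty$ with $h^2\delta\to0$. Let $X_i:=\sqrt{1+\eta_i}\,\xi_i$, where $\xi_i$ is uniform on $\{\pm1\}^p$ and the mark $\eta_i$ is an independent $\mathrm{Bernoulli}(h/N)$ variable. All entries of $Z_i$ have modulus $1+\eta_i$. With probability tending to one the number $H$ of marks satisfies $1\le H\le2h$.

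Given the marks, choose a marked span. For each $j\ge2$, the products $\xi_{i1}\xi_{ij}$ equal $1$ on its left half and $-1$ on its right half with probability $4^{-n}$. These events are independent over $j$. As $p\ge5^n$, we have $B_n\ge2n+1$ with probability tending to one.

Now fix data with $H\le2h$. The marked bootstrap positions are separated with probability $1-o(1)$, and we condition on such a set of positions. Unmarked spans have $B_n^\flat(t)\le2n$. The same is true of a marked span in which some index occurs in both halves, because two terms cancel.

Split the central points into runs $t_0,\dots,t_0+k$, the last of which may be shorter. For every $t$ in a run, the positions $t_0-k,\dots,t_0-1$ lie in the left half and $t_0+k,\dots,t_0+2k-1$ lie in the right half. Each of these two sets holds at least $k-1$ independent uniform draws from the unmarked indices. By Markov's inequality for the number of repeats, the first set holds at least $k/2$ distinct unmarked indices with probability $1-O(n/N)$. The second set then misses all of them with probability at most $e^{-k(k-1)/(2N)}$.

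The spans through one marked position belong to $O(1)$ runs, and the expected number of marked positions is $H$. Hence $\Pb\{B_n^\flat>2n\}=O(h^2\delta)\to0$. So eventually $x_n\le2n$, and the test rejects.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signed}]
In both parts choose $h\to\infty$ with $h^2n^2/N\to0$. Each observation is marked independently with probability $h/N$, and $H$ denotes the number of marks.

\emph{Part (i).} Let $X_i=\pm\sqrt{1+Y_i}$ with an independent sign. Here $Y_i=4n$ for a marked observation. With probability $2\bar\alpha/(hn)$ the observation is instead \emph{low}, meaning that $Y_i$ is uniform on $(-1,0)$. Otherwise $Y_i=0$. The scalar $S$ does not affect the decision, so we take $S=1$.

We have $H/h\to1$ in probability. Fix $y\in[0,1)$. Since $N/(hn)\to\infty$, the fraction of observations with $Y_i<-y$ is $(1+o_P(1))\,2\bar\alpha(1-y)/(hn)$. Replacing $Z_i^\flat$ by $\varepsilon_iY_{I_i}$ changes $B_n^\flat$ by at most
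\[
2n\Big|\frac1N\sum_iY_i\Big|=O_P\Big(\frac{hn^2}N+\frac1h\Big)=o_P(1).
\]
We make this replacement, which is harmless because the distribution functions found below are equicontinuous in $y$.

In both the real and the bootstrap sample, the following holds with probability tending to one. There are $(1+o(1))h$ marked positions, they are separated, and none has two low positions within distance $2n-1$. The last property fails with probability $O(1/h)$. Unmarked spans have statistic at most $2n$. So for $y\in(0,1)$ the maximum exceeds $4n+y$ exactly when, in some span, a marked value and a value below $-y$ have opposite coefficients.

In the real sample, any two positions at distance at most $2n-1$ lie in opposite halves of some span. Thus all $4n-2$ neighbors of a marked position count.

In the bootstrap, a neighbor at distance at most $n-1$ shares a half with the marked position in one span and lies opposite to it in another. It counts whatever its sign. The remaining $2n$ neighbors only ever lie in the opposite half. Each of them counts only if its sign $\varepsilon_i$ agrees with that of the marked position. On average $2(n-1)+n=3n-2$ neighbors count.

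Given the marked positions and their signs, the neighbors are independent. Therefore
\[
\Prob\{B_n\le4n+y\}=e^{-2\bar\alpha(1-y)\frac{4n-2}n}+o(1),\qquad
\Pb\{B_n^\flat\le4n+y\}=e^{-2\bar\alpha(1-y)\frac{3n-2}n}+o_P(1).
\]
By monotonicity both relations are uniform on compact subsets of $(0,1)$. The second gives $x_n=4n+1-\frac{n}{2(3n-2)}+o_P(1)$. Substituting this in the first proves (i).

\emph{Part (ii): construction.} Let $\eta_i\in\{0,1\}$ be the marks. Give the observations independent uniform \emph{labels} $U_i\in\mathbb Z_k$, where $k:=N^3$. The \emph{score} of a collection of labels is their sum modulo $k$, divided by $k$, so it lies in $[0,1)$.

Let $\sigma$ range over the maps $\mathbb Z_k\to\{0,\pm1\}$ that take each of the values $1$ and $-1$ exactly $n$ times. There are at most $k^{2n}$ of them. With an independent sign $\xi_i$ define
\[
c_\sigma:=1+\frac{\mathrm{score}(\mathrm{supp}\,\sigma)}{8n},\qquad
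W_{i\sigma}:=c_\sigma(1+\eta_i)\sigma(U_i),\qquad
X_i:=\xi_i\Big(1,\big(\tfrac1{11}W_{i\sigma}\big)_\sigma\Big).
\]
Multiply all $Z_i$ by $11$. Their entries are then $11$, $W_{i\sigma}$ and $W_{i\sigma}W_{i\sigma'}/11$. The constant entry contributes nothing to the statistics. Entries of the last kind have modulus below $1/2$, so even after centering they contribute at most $2n$.

With probability tending to one the marks are separated and $1\le H\le2h$. We condition on such marks. The labels are distinct with probability $1-O(1/N)$. Fix $\alpha'\in(0,\alpha)$, and let $\theta\in[0,1)$ be the largest multiple of $1/k$ with $(1-\theta)^{2nHb_n}\ge1-\alpha'$. Call a span \emph{high} if the score of its labels is at least $1-\theta$, and put
\[
y:=(2n+1)\Big(1+\frac{1-\theta}{8n}\Big).
\]

\emph{The real sample.} If the labels are distinct, a high marked span gives $B_n\ge y$. Indeed, take $\sigma$ equal to $1$ on its left labels and $-1$ on its right labels. There are $2nH$ marked spans. Read from left to right, each contains a position absent from the previous ones, so their scores are independent and uniform. Hence
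\begin{equation}\label{eq:real}
\Prob\{B_n\ge y\}\ge1-(1-\theta)^{2nH}-o(1)\ge1-(1-\alpha')^{1/b_n}-o(1).
\end{equation}

\emph{The bootstrap sample.} Call a draw $(I,\varepsilon)$ \emph{regular} if its marked positions are separated and the unmarked positions of marked spans all hold different indices. This has probability $1-O(h^2n^2/N)$. In a given span write $w_i=\varepsilon_i$ on the left half and $w_i=-\varepsilon_i$ on the right half. Call the span \emph{balanced} if $\sum w_i=0$. Its entry $\sigma$ equals
\[
c_\sigma\Big(\sum_iw_i(1+\eta_{I_i})\sigma(U_{I_i})-\bar\sigma\sum_iw_i\Big),\qquad
\bar\sigma:=\frac1N\sum_{j=1}^N(1+\eta_j)\sigma(U_j).
\]
Suppose the labels are distinct, so that $|\bar\sigma|\le2n/N$, and the draw is regular. The first sum is an integer of modulus at most $2n+1$. If its modulus is at most $2n$, then for large $N$ the entry has modulus at most
\[
\Big(1+\frac1{8n}\Big)\Big(2n+\frac{4n^2}N\Big)<2n+1\le y .
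\]
Otherwise the span is marked and $\sigma(U_{I_i})=\pm w_i$ with a common sign. Its $2n$ distinct labels then form the support of $\sigma$, so it is balanced and the entry is $\pm(2n+1)c_\sigma$. Thus $B_n^\flat\ge y$ requires a span that is marked, balanced and high.

Let $Q$ be the $\Pb$-probability that there is no such span. Let $K$ be the number of balanced marked spans, and put $g:=\E^\flat(1-\theta)^K$. This number does not depend on the labels.

Fix a regular draw and let the labels be random. Each marked span contains an index absent from the previous marked spans, so their scores are independent and uniform. Averaging over the draw gives $\E Q=g+o(1)$. With probability $1-O(h^2n^2/N)$, two independent draws are both regular and their marked spans share no unmarked index. The same argument then gives $\E Q^2=g^2+o(1)$. Hence $Q=g+o_P(1)$.

Since $\E^\flat K\le2nHb_n$, Jensen's inequality yields $g\ge1-\alpha'$. So with probability tending to one $\Pb\{B_n^\flat\ge y\}\le\alpha$, and then $x_n<y$ by \eqref{eq:thr}. Combine this with \eqref{eq:real} and let $\alpha'\uparrow\alpha$. The convergence $(1-\alpha')^{1/b_n}\to(1-\alpha)^{1/b_n}$ is uniform in $n$, which proves (ii).
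\end{proof}

\section{Proof of the sensitivity result}\label{app:sens}

\begin{proof}[Proof of Theorem \ref{thm:sens}]
Write $\Lambda:=\log(pN)$. The constants $C_1,C_2$ depend only on $\kappa$ and $\alpha$. Each clipped entry $Z_{ie}$ satisfies $|Z_{ie}|\le b$ and $\E Z_{ie}^2\le\kappa$, and clipping moves its mean by at most $\kappa/b$. Note that $b^2\Lambda=n_+\le N$. By Bernstein's inequality and a union bound, with probability tending to one
\[
\max_e\frac1N\sum_iZ_{ie}^2\le\kappa+C\Big(\sqrt{\frac{\kappa b^2\Lambda}N}+\frac{b^2\Lambda}N\Big)\le C_1 .
\]
On this event each entry in $B^\flat_{n_+}(t)$ is a sum of $n_+$ independent symmetric terms, bounded by $2b$ and with variance at most $2C_1$. Bernstein's inequality and a union bound over entries and central points give
\[
x_{n_+}\le z_{n_+}(\alpha/N)\le C_2\big(\sqrt{n_+\Lambda}+b\Lambda\big)=2C_2\sqrt{n_+\Lambda}.
\]
At $t=\tau+1$ consider the entry attaining $\Delta$. Its mean has modulus at least $n_+\Delta-2\kappa\sqrt{n_+\Lambda}$, and its variance is at most $2\kappa n_+$. Since $n_+\Delta/\sqrt{n_+\Lambda}\to\infty$, Chebyshev's inequality completes the proof.
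\end{proof}

\section{Comparison lemma}\label{app:comp}

Let $2L\le N$. As before, $\nu$ is the uniform law on $[N]^L$ and $\mu$ is the uniform law on sequences with distinct terms. For arbitrary functions $g_{ai}:[N]\to\R$, where $a\in[D]$ and $i\in[L]$, put
\begin{equation}\label{eq:A}
f_a(j):=\sum_{i=1}^Lg_{ai}(j_i),\qquad A:=\{j\in[N]^L:\ f_a(j)>0\text{ for some }a\in[D]\}.
\end{equation}
We assume $\mu(A)>0$ and write
\[
\lambda:=\frac LN,\qquad\ell:=\log\frac{eD}{\mu(A)}\ge1 .
\]

\begin{lemma}\label{lem:comp}
For every set of the form \eqref{eq:A},
\[
\nu(A)\ge\Big(1-\min\Big\{\frac{L^2}{2N},\,C\sqrt{\lambda\ell}\Big\}\Big)\mu(A).
\]
\end{lemma}

\begin{remark}
The range of the lemma is optimal. Let $L$ be even and let $r\le L$ be an integer with $rL/N\to\infty$. Color $\lceil rN/L\rceil$ fixed items red or blue. The condition ``no red item in the first half and no blue item in the second'' is one inequality of the form \eqref{eq:A}. Take $D=5^r$ independent uniform colorings.

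Under $\mu$ at most $2r$ colored items are drawn, with probability tending to one. Each coloring fits such a draw with probability at least $4^{-r}$. So $\mu(A)\to1$ for some choice of colorings. Under $\nu$ the first half holds at least $r/4$ distinct colored items, with probability tending to one. The second half avoids them with probability at most $e^{-rL/(8N)}$, so $\nu(A)\to0$. Thus the comparison can fail completely whenever $L\min\{L,\log D\}/N\to\infty$.

There is no reverse inequality. With $f_a(j)=\#\{i:j_i=a\}-1$ and $D=N$ we have $\mu(A)=0$, while $\nu(A)\to1$ if $L\gg\sqrt N$.
\end{remark}

The idea is that most points of $A$ satisfy one of the inequalities with a margin, and that repetitions rarely use up this margin. Since there are no moment conditions, we measure margins by truncated variances.

Let $J$ be a uniform permutation of $[N]$. Expressions such as $f_a(J)$ and $J\in A$ refer to its first $L$ terms. Put $\psi_q(x):=\min\{1,x^2/q^2\}$ for $q>0$ and $\psi_0(x):=\one\{x\ne0\}$. Define
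\[
V_a(q):=\sum_{i=1}^L\E\,\psi_q\big(g_{ai}(J_1)-g_{ai}(J_2)\big).
\]
This function is continuous and non-increasing on $[0,\infty)$, and it tends to zero. For $v>0$ let
\[
q_a(v):=\min\{q\ge0:V_a(q)\le v\},\qquad A_v:=\{j:f_a(j)>q_a(v)\text{ for some }a\}.
\]
If $q_a(v)>0$, then $V_a(q_a(v))=v$. The sets $A_v$ increase with $v$, and $A_v=A$ for $v\ge L$.

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Under $\nu$ all terms are distinct with probability at least $1-L^2/(2N)$, and the conditional law given this event is $\mu$. This gives the first bound. We turn to the second.

\emph{Coupling.} Let $\omega_1,\dots,\omega_L$ be i.i.d.\ uniform on $[N]$ and independent of $J$. Group the positions into classes of equal $\omega_i$. Let $r(i)$ be the first position in the class of $i$, and put $I_i:=J_{r(i)}$. Then $I$ has the same pattern of ties as $\omega$, and its distinct values are drawn uniformly without replacement. So $I$ has law $\nu$.

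Let $k_i$ be the number of other positions in the class of $i$, so that $\E k_i\le\lambda$. We have
\[
f_a(I)-f_a(J)=\sum_{i:\,r(i)\ne i}\delta_i,\qquad\delta_i:=g_{ai}(J_{r(i)})-g_{ai}(J_i).
\]
Given $\omega$, this depends on $J$ only through the positions in $R:=\{i:k_i\ge1\}$. Moreover $\Prob\{i\in R\}\le\lambda$ for every $i$.

\emph{One inequality.} We show that for all $q\ge0$
\begin{equation}\label{eq:tail}
\Prob\{|f_a(I)-f_a(J)|>q\}\le\lambda V_a(q).
\end{equation}
For $q=0$ this is the union bound. For $q>0$ fix $\omega$ and put $\tilde\delta_i:=\delta_i\one\{|\delta_i|\le q\}$. Swapping $J_i$ and $J_{r(i)}$ reverses the sign of $\tilde\delta_i$ and leaves other classes unchanged. So terms from different classes are orthogonal. The class of $i$ contributes $k_i$ terms, to which we apply the Cauchy--Schwarz inequality. By Chebyshev's inequality, the probability in \eqref{eq:tail} given $\omega$ is at most
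\[
\sum_{i:\,r(i)\ne i}\Big(\Prob\{|\delta_i|>q\mid\omega\}+\frac{k_i}{q^2}\E[\tilde\delta_i^2\mid\omega]\Big)
\le\sum_{i=1}^Lk_i\,\E\,\psi_q\big(g_{ai}(J_1)-g_{ai}(J_2)\big).
\]
Averaging over $\omega$ proves \eqref{eq:tail}.

\emph{Summation over margins.} Put $v_s:=4^s\ell$ for $s\ge0$. Partition $A$ into $F_0:=A_{v_0}$ and $F_s:=A_{v_s}\setminus A_{v_{s-1}}$, $s\ge1$. Lemma \ref{lem:anti} gives $\mu(F_s)\le C2^{-s}\mu(A)$.

Split $\{J\in F_s\}$ into events $E_a$ according to the first $a$ with $f_a(J)>q_a(v_s)$. On $E_a$, the event $I\notin A$ forces
\[
\phi_a:=\one\{|f_a(I)-f_a(J)|>q_a(v_s)\}
\]
to equal one. By \eqref{eq:tail}, $\E\phi_a\le\min\{1,\lambda v_s\}$. Lemma \ref{lem:sel} with $\rho=\lambda$ now yields
\[
\Prob\{J\in F_s,\ I\notin A\}\le\mu(F_s)\min\{1,4^s\lambda\ell\}+\sqrt{\mu(F_s)\mu(A)\lambda\ell}.
\]
Summing over $s$, we obtain
\[
\mu(A)-\nu(A)\le C\mu(A)\sum_{s\ge0}\Big(\min\{2^{-s},2^s\lambda\ell\}+2^{-s/2}\sqrt{\lambda\ell}\Big)\le C\mu(A)\sqrt{\lambda\ell}.\qedhere
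\]
\end{proof}

\section{Anti-concentration result}

We keep the notation of Appendix \ref{app:comp}. The next bound is of Kolmogorov--Rogozin type. It is a counterpart, for permutations and arbitrary coefficients, of the Littlewood--Offord theorem for polytopes \cite[Theorem 2.2]{OST}, and its error is relative to $\mu(A)$.

\begin{lemma}\label{lem:anti}
For all $v>0$ we have $\mu(A\setminus A_v)\le3600\,\mu(A)\sqrt{\ell/v}$.
\end{lemma}

\begin{proof}
We may assume $v\ge4$. Write $q_a=q_a(v)$ and $\rho:=4/v$. Include each $i\in[L]$ in a set $R_0$ independently with probability $\rho$. Obtain $J'$ from $J$ by swapping $J_i$ and $J_{L+i}$ for all $i\in R_0$. The pair $(J,J')$ is exchangeable, and
\[
f_a(J')-f_a(J)=\sum_{i\in R_0}\delta_i,\qquad\delta_i:=g_{ai}(J_{L+i})-g_{ai}(J_i).
\]
This depends on $J$ only through the positions in $R:=R_0\cup(L+R_0)$. Each position belongs to $R$ with probability at most $\rho$. We bound $P:=\Prob\{J\notin A_v,\ J'\in A_v\}$ from both sides.

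\emph{Upper bound.} Here we follow the idea of \cite{K}. Let $G_a\subset A_v$ be the set of $j$ for which $a$ is the first index with $f_a(j)>q_a$. Put $s_a:=\mathrm{sign}(f_a(J)-f_a(J'))$. Then
\begin{equation}\label{eq:kane}
|\one_{A_v}(J)-\one_{A_v}(J')|\le\sum_as_a\big(\one_{G_a}(J)-\one_{G_a}(J')\big).
\end{equation}
Indeed, if exactly one of $J,J'$ lies in $A_v$, the right side is $1$. If $J\in G_a$ and $J'\in G_{a'}$, it is $s_a-s_{a'}$. This is non-negative, because $a<a'$ implies $s_a=1$ and $a'<a$ implies $s_{a'}=-1$.

By exchangeability $\E s_a=0$, and the expectation of \eqref{eq:kane} reads $2P\le2\sum_a\E[s_a\one_{G_a}(J)]$. Lemma \ref{lem:sel} with $\phi_a=(1+s_a)/2$ gives
\begin{equation}\label{eq:up}
P\le2\mu(A)\sqrt{\rho\ell}.
\end{equation}

\emph{Lower bound.} Consider $a$ with $q_a>0$, and put $Y:=\sum_{i\in R_0}\psi_{q_a}(\delta_i)$. Then $\E Y=\rho v=4$. The law of four draws without replacement has density at most $\frac{N(N-1)}{(N-2)(N-3)}\le6$ with respect to that of two independent pairs of distinct items. Hence $\E Y^2\le\E Y+6(\E Y)^2=100$. The Paley--Zygmund inequality gives $\Prob\{Y\ge2\}\ge1/25$.

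Condition on $R_0$ and on the unordered pairs $\{J_i,J_{L+i}\}$. Then $Y$ is fixed, and $\sum_{i\in R_0}\delta_i$ is a Rademacher sum with variance at least $q_a^2Y$. Its fourth moment is at most three times its squared variance. If $Y\ge2$, the Paley--Zygmund inequality and symmetry show that it is at least $q_a$ with probability at least $1/24$. So
\[
\phi_a:=\one\{f_a(J')-f_a(J)\ge q_a\}\qquad\text{satisfies}\qquad\E\phi_a\ge1/600 .
\]
Split $\{J\in A\setminus A_v\}$ into events $E_a$ according to the first $a$ with $f_a(J)>0$. If $E_a$ is non-empty, then $q_a>0$. On $E_a$ the equality $\phi_a=1$ implies $J'\in A_v$. By Lemma \ref{lem:sel},
\[
P\ge\frac{\mu(A\setminus A_v)}{600}-\mu(A)\sqrt{\rho\ell}.
\]
Comparison with \eqref{eq:up} completes the proof.
\end{proof}

\section{Entropy inequality for permutations}

The last lemma says that selecting one of $D$ functions after seeing $J$ causes little bias, provided that each function reads only a small random part of $J$. It rests on \eqref{eq:ent}, a known Shearer-type inequality \cite{CLL,BCLM}. We recall its semigroup proof for completeness.

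\begin{lemma}\label{lem:sel}
Let $\omega$ be independent of $J$, and let $R=R(\omega)\subset[N]$ satisfy $\Prob\{i\in R\}\le\rho$ for all $i$. For $a\in[D]$ let $\phi_a\in[0,1]$ be a function of $\omega$ and $J_R:=(J_i)_{i\in R}$. Let $E_1,\dots,E_D$ be disjoint events determined by $J$, with total probability $w\le\mu(A)$. Then
\[
\sum_a\big|\E[\one_{E_a}\phi_a]-\Prob(E_a)\,\E\phi_a\big|\le\sqrt{w\,\mu(A)\,\rho\ell}.
\]
\end{lemma}

\begin{proof}
Let $u$ be a probability density with respect to the law of $J$. Write $\Ent\,u:=\E[u\log u]$ and, for a fixed set $R$, $u_R:=\E[u\mid J_R]$. We first show that
\begin{equation}\label{eq:ent}
\E_\omega\,\Ent\,u_R\le2\rho\,\Ent\,u .
\end{equation}
Let $P_t$ be the semigroup with generator $u\mapsto\sum_\pi(u(\pi J)-u(J))$, where $\pi$ runs over transpositions of two values. With $\Psi(x,y):=(x-y)(\log x-\log y)$, differentiation in $t$ gives
\[
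\Ent\,u=\frac12\int_0^\infty\sum_\pi\E\,\Psi\big(P_tu(J),P_tu(\pi J)\big)\,dt .
\]
Each $\pi$ preserves the law of $J$ and the $\sigma$-field generated by $J_R$. So its action, and hence $P_t$, commutes with $u\mapsto u_R$. Write $g=P_tu$. We have $g_R(\pi J)=g_R(J)$ unless $\pi$ moves a value in $J_R$. Since $\Psi$ is jointly convex,
\[
\E\,\Psi\big(g_R(J),g_R(\pi J)\big)\le\E\Big[\one\{\pi\text{ moves a value in }J_R\}\,\Psi\big(g(J),g(\pi J)\big)\Big].
\]
For fixed $J$ and $\pi$ the indicator has $\omega$-mean at most $2\rho$. Summing over $\pi$ and integrating in $t$ proves \eqref{eq:ent}.

Discard null events, and apply \eqref{eq:ent} to $u=\one_{E_a}/w_a$ with $w_a:=\Prob(E_a)$. By the inequalities of Pinsker and Jensen,
\[
\big|\E[\phi_a\mid E_a]-\E\phi_a\big|\le\E_\omega\sqrt{\tfrac12\Ent\,u_R}\le\sqrt{\rho\log(1/w_a)}.
\]
Jensen's inequality also gives $\sum_aw_a\sqrt{\log(1/w_a)}\le w\sqrt{\log(D/w)}$. Finally, since $\ell\ge1$ and $w\le\mu(A)$,
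\[
\log\frac Dw\le\ell+\log\frac{\mu(A)}w\le\ell\,\frac{\mu(A)}w .
\]
Combining these three bounds proves the lemma.
\end{proof}

\end{document}
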